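# Policy iteration for average-cost MDPs without a fixed failure probability: skip-free maintenance models and reversible processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known strongly polynomial bounds for Howard's policy iteration algorithm on average-cost replacement and maintenance problems fix the failure probability or the mean renewal time. This paper gives bounds that involve no numerical parameter. The algorithm is strongly polynomial for unichain Markov Decision Processes (MDPs) that are skip-free (deterioration proceeds one level at a time, while repairs are arbitrary) and whose actions satisfy a weak form of stochastic ordering. Without the ordering, it can take exponentially many iterations on skip-free instances of polynomial bit-size. For MDPs that are irreducible and reversible under every stationary policy, with at most $m\ge128$ states and at most $k\ge6$ actions per state, the worst-case number of iterations is $m^{\Theta(\log k)}$.

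*Keywords:* Markov Decision Process; Average cost; Policy iteration; Skip-free; Reversible; Strongly polynomial

## 1. Introduction

Howard's policy iteration algorithm [9] is a standard exact method for solving finite Markov Decision Processes (MDPs). For average costs, its worst-case running time is exponential [6], even when the transitions are deterministic [20]. Strongly polynomial algorithms for general linear programs have recently been announced (see [11]), but they do not bound the number of policy iterations.

Most strongly polynomial bounds for Howard's algorithm fix a numerical parameter. Ye [18] fixed the discount factor. Feinberg & Huang [7] used Ross's reduction [14] to carry Ye's bound over to average-cost replacement and maintenance problems in which every action leads to a special state with probability at least $\gamma$. Akian & Gaubert [1] replaced $1/\gamma$ by a bound on the mean time to reach that state. These bounds grow without limit as renewals become rare. This raises the question of whether the structure of a maintenance model can take the place of $\gamma$.

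A common structural feature is that the process is *skip-free*: wear increases by at most one level per period, whereas repairs and replacements can reduce it by any amount. Wijngaard & Stidham [17] studied such MDPs, and Collins [4] extended the model to trees and gave a finitely convergent algorithm. For certain birth and death processes, Zadorojniy et al. [19] and Even & Zadorojniy [5] gave strongly polynomial algorithms different from Howard's. Madani [12] obtained polynomial bounds for policy iteration on special transition graphs by relating it to Newton's method. *Reversible* MDPs, another generalization of birth and death processes, were studied by Cogill & Peng [3] and characterized by Anantharam [2].

In this paper, we show that Howard's algorithm is strongly polynomial for unichain skip-free MDPs with ordered actions, however small the failure probability is. We also show that it can take exponential time if the ordering is dropped. Reversible MDPs lie strictly between these cases. On them the algorithm is strongly polynomial for every fixed number of actions per state, and its worst case is $n^{\Theta(\log n)}$ iterations in terms of the total number $n$ of actions. The two upper bounds follow from one counting lemma, and the two lower bounds from one construction.

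## 2. Definitions

An MDP has a finite state space $I$, finite nonempty action sets $A(i)$, one-step costs $c(i,a)$, and transition probabilities $p(j|i,a)$. Put $m=|I|$, $n=\sum_i|A(i)|$, and $k=\max_i|A(i)|$. A *policy* $\phi$ selects an action $\phi(i)\in A(i)$ at each state.

All average-cost MDPs below are *unichain*, meaning that each policy has one recurrent class. The equations
$$g+b(i)=c(i,\phi(i))+\sum_{j\in I}p(j|i,\phi(i))b(j),\qquad i\in I,\tag{1}$$
then determine the average cost $g^\phi$ and, up to an additive constant, the bias $b^\phi$ [13, Chapter 8].

*Skip-free MDPs.* Let $I$ be the vertex set of a rooted tree. Write $i^+$ for the parent of $i$, $T(i)$ for the set consisting of $i$ and its descendants, and $T'(i)=T(i)\setminus\{i\}$. The MDP is *skip-free* if from each state $i$ it can move only to $i^+$ or to a state in $T(i)$. Set
$$\lambda(i,a)=p(i^+|i,a),\qquad q(u|i,a)=\sum_{j\in T(u)}p(j|i,a),\quad u\in T'(i),$$
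with $\lambda=0$ at the root. An action is *advancing* if $\lambda(i,a)>0$.

The MDP is *skip-free on a path* if $I=\{1,\dots,m\}$ and $i^+=i+1$. In a maintenance problem, $i$ is the level of wear, state $1$ is a new machine, and $q(u|i,a)$ is the probability that the next level is at most $u$.

**Assumption 1.** For each state $i$ and any two advancing actions at $i$, one of the two vectors $\big(q(u|i,a)/\lambda(i,a)\big)_{u\in T'(i)}$ dominates the other componentwise.

On a path, Assumption 1 holds if the transition distributions of the advancing actions at each state are stochastically ordered. Indeed, a stochastically smaller distribution has a smaller $\lambda$ and a larger $q$. The assumption also holds if the advancing actions at each state have proportional vectors $q(\cdot|i,a)$. It places no restriction on the costs, on the non-advancing actions, or on the relation between different states. Reversing the order of the states gives queues with batch arrivals and single departures.

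*Reversible MDPs.* An MDP is *reversible* if every policy defines an irreducible and reversible Markov chain. An example is a *walk on a tree*, in which every action moves to each neighbor in a given tree with positive probability and otherwise stays put.

*Complexity.* An algorithm is *strongly polynomial* if it uses a number of arithmetic operations polynomial in $n$, on numbers whose bit-size is polynomial in that of the input.

## 3. Policy iteration for skip-free and reversible MDPs

For a policy $\phi$, let
$$\Delta^\phi(i,a)=g^\phi+b^\phi(i)-c(i,a)-\sum_{j\in I}p(j|i,a)b^\phi(j).\tag{2}$$
An action is *improving* if $\Delta^\phi(i,a)>0$, and a state is *improvable* if it has an improving action. Starting from any policy $\phi$, Howard's algorithm repeats the following steps.

1. Solve (1). If no state is improvable, stop; $\phi$ is optimal.
2. At every improvable state $i$, replace $\phi(i)$ by an action maximizing $\Delta^\phi(i,a)$. Keep the other actions.

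An *iteration* is one execution of step 2. Since (1) is a linear system formed from the input data, a bound on the number of iterations that is polynomial in $n$ implies strong polynomiality.

**Theorem 1.** *For a unichain skip-free MDP satisfying Assumption 1, Howard's algorithm terminates after at most $(k+1)n^2$ iterations.*

**Theorem 2.** *For each $L\ge1$, there is an MDP that is skip-free on a path, with $m=4L+6$ and $k=6$, on which Howard's algorithm makes at least $3^L-L-3$ iterations from some initial policy. Its data have bit-size polynomial in $m$, and $p(1|i,a)>0$ for all $i$ and $a$.*

**Theorem 3.** (i) *For a reversible MDP, Howard's algorithm terminates after at most $4(km)^3k^{2\log_2m}$ iterations.*

(ii) *For each odd $K\ge3$ and each $L\ge1$, there is a walk on a tree, with $m\le8\cdot4^L$ and $k=2K$, on which Howard's algorithm makes at least $K^L-L-3$ iterations from some initial policy. Its data have bit-size polynomial in $n$.*

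Given $m\ge128$ and $k\ge6$, take $L=\lfloor\log_4(m/8)\rfloor$ and the largest odd $K\le k/2$. Theorem 3 then shows that the worst case over reversible MDPs with at most $m$ states and at most $k$ actions per state is $m^{\Theta(\log k)}$. Taking $K=2^L+1$ shows that the worst case in terms of $n$ is $n^{\Theta(\log n)}$.

The examples use very small transition probabilities. By [1], any family with superpolynomially many iterations must have superpolynomial renewal times.

## 4. Reversals and proof of Theorem 1

In this section the MDP is unichain and skip-free. For a non-root state $i$, put $d^\phi(i)=b^\phi(i^+)-b^\phi(i)$. Summing these differences along the tree, as in [4,17], turns (2) into
$$\Delta^\phi(i,a)=y^\phi(i,a)-\lambda(i,a)d^\phi(i),\qquad y^\phi(i,a)=g^\phi-c(i,a)+\sum_{u\in T'(i)}q(u|i,a)d^\phi(u),\tag{3}$$
where the term $\lambda d$ is absent at the root. The *score* of an advancing action is $\sigma^\phi(i,a)=y^\phi(i,a)/\lambda(i,a)$. Such an action is improving if and only if its score exceeds $d^\phi(i)$. If $\phi(i)$ is advancing, its score equals $d^\phi(i)$.

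Let $\phi_0,\dots,\phi_N$ be a run of the algorithm, and write $g_t,b_t,\Delta_t,\dots$ for the quantities associated with $\phi_t$. For $s<t$ and $\delta=b_s-b_t$, Eqs. (1) and (2) give
$$\Delta_s(i,\phi_t(i))=g_s-g_t+\delta(i)-\sum_jp(j|i,\phi_t(i))\delta(j).\tag{4}$$
Hence $g_s-g_t$ is the mean of $\Delta_s(i,\phi_t(i))$ under the stationary distribution of $\phi_t$. In particular, $g_{s+1}\le g_s$.

If $g_{s+1}=g_s$, then no action was changed on the recurrent class $C$ of $\phi_{s+1}$. Thus $C$ is also the recurrent class of $\phi_s$, and the biases can be normalized to agree on $C$. By (4), $b_s(i)-b_{s+1}(i)$ is then the expected sum of the nonnegative numbers $\Delta_s(\cdot,\phi_{s+1}(\cdot))$ collected under $\phi_{s+1}$ from $i$ until $C$ is reached. Repeating this argument gives the following fact.

(F) *If $s<t$ and $g_s=g_t$, then $\delta=b_s-b_t$ can be normalized to be nonnegative, zero on the recurrent class of $\phi_t$, and positive at every state that is improvable under $\phi_s$.*

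**Lemma 4.** *Let $s<t$ and $u\in I$, and suppose that $\Delta_s(i,\phi_t(i))\le0$ for all $i\in T(u)$.*

(i) *If $u$ is not the root, then $d_t(u)\le d_s(u)$.*

(ii) *If $\phi_t(u)$ is not advancing, then $g_t=g_s$ and $u$ is not improvable under $\phi_s$.*

**Proof.** Start the chain defined by $\phi_t$ at $u$, and let $C$ be its recurrent class. The chain can leave $T(u)$ only by moving from $u$ to $u^+$. By (4), $\delta=b_s-b_t$ evaluated along the chain is a submartingale until that time.

If $C\not\subseteq T(u)$, the chain leaves $T(u)$ almost surely. Hence $\delta(u)\le\delta(u^+)$, which is (i). If $C\subseteq T(u)$, averaging (4) gives $g_s\le g_t$, so $g_s=g_t$. Normalize $\delta$ as in (F), and stop the chain when it enters $C$ or leaves $T(u)$. This gives $\delta(u)\le\pi\delta(u^+)\le\delta(u^+)$, where $\pi$ is the probability of leaving. Thus (i) holds in both cases.

If $\phi_t(u)$ is not advancing, then $T(u)$ is closed. The second case therefore applies, and the chain stops in $C$. Hence $\delta(u)=0$, and (ii) follows from (F). $\square$

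Call a policy *$j$-stable* if no state in $T'(j)$ is improvable. If $\phi_s$ is $j$-stable, Lemma 4 applies to every $u\in T'(j)$ and every $t>s$. In particular,
$$y_t(j,a)\le y_s(j,a)\qquad\text{for all }a\in A(j),\ t>s.\tag{5}$$

A *reversal* is a quadruple $(t,j,a,a')$ such that $\phi_t$ and $\phi_{t+1}$ are $j$-stable, $a$ and $a'$ are advancing actions at $j$, and
$$\sigma_t(j,a)\le\sigma_t(j,a'),\qquad\sigma_{t+1}(j,a)>\sigma_{t+1}(j,a').$$

**Lemma 5.** *If a run has $R$ reversals, then $N\le n(2n+R)$.*

**Proof.** Number the states so that each precedes its parent. For $t<N$, let $j_t$ be the first improvable state under $\phi_t$. Then $\phi_t$ is $j$-stable for every $j\le j_t$.

Call $s<N$ *special* if $\phi_s(j_s)$ is not advancing. In that case this action is never used again. Indeed, if $\phi_t(j_s)=\phi_s(j_s)$ for some $t>s$, then Lemma 4(ii) with $u=j_s$ shows that $j_s$ is not improvable under $\phi_s$. Hence there are at most $n-m$ special indices.

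For a non-special $t<N$, let $r_t$ be the number of advancing actions at $j_t$ whose score exceeds that of $\phi_t(j_t)$. Put
$$\Psi_t=\sum_{i\le j_t}|A(i)|-r_t\in\{1,\dots,n\}.$$
Suppose that $t+1<N$, neither $t$ nor $t+1$ is special, and there is no reversal at time $t$. We claim that $\Psi_{t+1}>\Psi_t$.

If $j_{t+1}>j_t$, this follows from $r_{t+1}<|A(j_{t+1})|$. If $j_{t+1}=j_t$, then the new action at this state has a larger score at time $t$ than the old one, and no action overtakes it at time $t+1$. Hence $r_{t+1}<r_t$.

The remaining case $j=j_{t+1}<j_t$ cannot occur. In that case the action at $j$ is unchanged and advancing, and some $a\in A(j)$ is improving at time $t+1$ but not at time $t$. If $a$ is advancing, this is a reversal. Otherwise $y_t(j,a)\le0<y_{t+1}(j,a)$, contrary to (5). This proves the claim.

The hypotheses of the claim fail for at most $2(n-m)+R$ indices $t<N-1$. Cutting $0,\dots,N-1$ after each of them leaves at most $2n+R$ blocks, each of length at most $n$. $\square$

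**Proof of Theorem 1.** Fix $j$ and two advancing actions $a,a'\in A(j)$, where the vector of $a$ dominates that of $a'$ in Assumption 1. By (3),
$$F_t:=\sigma_t(j,a)-\sigma_t(j,a')=\alpha+\alpha'g_t+\sum_{u\in T'(j)}\kappa(u)d_t(u)$$
for constants $\alpha,\alpha'$ and $\kappa(u)\ge0$. We show that
$$F_s\le\max\{F_r,F_t\}\tag{6}$$
whenever $r<s<t$ are indices of $j$-stable policies.

If $g_r=g_s$, Lemma 4(i) gives $F_s\le F_r$. Otherwise $g_r>g_s\ge g_t$, so $g_s=\theta g_r+(1-\theta)g_t$ for some $\theta\in[0,1]$. By Lemma 4(ii), $\phi_s(u)$ is advancing for every $u\in T'(j)$. Induction from the leaves now gives, for these $u$,
$$d_s(u)=\sigma_s(u,\phi_s(u))\le\theta\sigma_r(u,\phi_s(u))+(1-\theta)\sigma_t(u,\phi_s(u))\le\theta d_r(u)+(1-\theta)d_t(u).$$
The first inequality uses (3) and the induction hypothesis. The second holds because $u$ is not improvable under $\phi_r$ or $\phi_t$. Hence $F_s\le\theta F_r+(1-\theta)F_t$, which proves (6).

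By (6), the sets $\{F\le0\}$ and $\{F<0\}$ are intervals in the sequence of $j$-stable indices. A reversal for $(a,a')$ is an exit from the first set, and a reversal for $(a',a)$ is an entrance into the second. Each ordered pair therefore has at most one reversal. Thus $R\le(k-1)n$, and Lemma 5 completes the proof. $\square$

## 5. Reduction to a tree and proof of Theorem 3(i)

The factorization over blocks in the next proof is due to Anantharam [2]. We include the short argument.

**Lemma 6.** *For each reversible MDP, there is a walk on a tree with the same states, actions, and costs, and with the same $\Delta^\phi(i,a)$ for all $\phi$, $i$, and $a$.*

**Proof.** Any two actions at distinct states $i,j$ are used together by some policy. Hence $p(j|i,a)>0$ if and only if $p(i|j,a')>0$, and all policies have the same connected undirected transition graph. Consider its blocks, that is, its bridges and maximal 2-connected subgraphs.

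Two edges $ij$ and $ij'$ of one block lie on a common simple cycle. By Kolmogorov's criterion [10], the products of the transition probabilities around this cycle in the two directions are equal. Applying this to policies that differ only at $i$ shows that $p(j|i,a)/p(j'|i,a)$ does not depend on $a$. Thus, for distinct $i,j$ in a block $B$,
$$p(j|i,a)=\rho_B(i,a)P_B(i,j),$$
where $\rho_B>0$ and $P_B$ is an irreducible stochastic matrix on $B$ with zero diagonal. Let $\mu_B$ be its stationary distribution.

Choose any state as the root. Each non-root state $i$ lies in exactly one block $B(i)$ whose vertex closest to the root differs from $i$. Call that vertex $i^+$. This defines a tree. For a small $\eta>0$, set
$$\tilde p(i^+|i,a)=\eta\rho_{B(i)}(i,a),\qquad\tilde p(u|i,a)=\eta\rho_{B(u)}(i,a)\frac{\mu_{B(u)}(u)}{\mu_{B(u)}(i)}\quad\text{if }u^+=i,$$
and leave the remaining probability at $i$.

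Fix $\phi$ and put $e_B=P_Bb^\phi-b^\phi$ on $B$. Define $\tilde b$ by $\tilde b(i^+)-\tilde b(i)=e_{B(i)}(i)/\eta$. Since $\sum_{u\in B}\mu_B(u)e_B(u)=0$, we have, for all $i$ and $a$,
$$\sum_j\tilde p(j|i,a)\tilde b(j)-\tilde b(i)=\sum_{B\ni i}\rho_B(i,a)e_B(i)=\sum_jp(j|i,a)b^\phi(j)-b^\phi(i).$$
Hence $(g^\phi,\tilde b)$ solves (1) for the new MDP, and the quantities (2) coincide. $\square$

**Proof of Theorem 3(i).** By Lemma 6, it suffices to consider a walk on a tree. For non-root states $j$, define recursively the convex piecewise affine functions
$$S_{j,a}(g)=\frac{g-c(j,a)+\sum_{u:\,u^+=j}p(u|j,a)D_u(g)}{\lambda(j,a)},\qquad D_j(g)=\max_{a\in A(j)}S_{j,a}(g).$$
If $\phi_t$ is $j$-stable, induction from the leaves gives $d_t(u)=D_u(g_t)$ for $u\in T'(j)$. Hence $\sigma_t(j,a)=S_{j,a}(g_t)$.

As in [15], call one child of $j$ with a largest subtree *heavy*, and call the other children *light*. Let $\beta_u$ be the number of breakpoints of $D_u$. Let $\beta_j^*$ be this number for the heavy child of $j$, or zero if $j$ is a leaf. Put $z_j=1+\sum_u\beta_u$, where the sum is over the light children of $j$.

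The breakpoints of the light children partition the real line into at most $z_j$ intervals. On each interval, $S_{j,a}-S_{j,a'}$ is an affine function plus a multiple of the function of the heavy child. It is therefore convex or concave there, and changes sign at most twice. Every breakpoint of $D_j$ is a breakpoint of a child's function or is accounted for by one of these sign changes. Consequently,
$$\beta_j\le\beta_j^*+k^2z_j\le\sum_{w\in T(j)}k^{2+2l(w,j)}\le mk^{2+2\log_2m}.\tag{7}$$
Here $l(w,j)$ is the number of light states on the path from $w$ to $j$, excluding $j$. The second inequality follows by induction. The third holds because the subtree of a light state is less than half as large as that of its parent.

Since $g_t$ is nonincreasing, convexity or concavity allows each ordered pair at $j$ at most one reversal within each of the intervals above. At most $z_j-1$ further reversals occur when $g_t$ changes interval. By (7),
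$$R\le\sum_j2k^2z_j\le2(km)^2k^{2\log_2m}.$$
Lemma 5 and $n\le km$ complete the proof. $\square$

## 6. Circuits and proofs of Theorems 2 and 3(ii)

A *circuit* is a finite acyclic system of nodes $j$ with real values $x_j$. *Input* nodes have the value $g$. Every other node has an ordered list of actions. An action $a$ is an expression
$$f_a=\alpha_a+\sum_uw_a(u)x_u$$
in the values of the nodes that $j$ *reads*, with rational coefficients and $w_a(u)\ge0$. One node $Y$, read by no other node, is the output.

A policy selects an action at each non-input node. The values are then determined by the equations $x_j=f_{\phi(j)}$ and $g+x_Y=0$. This system is nonsingular because $x_Y$ is a nondecreasing affine function of $g$.

In a *step*, every non-input node $j$ switches to the first action in its list with $f_a>x_j$, if there is one. The step is *strict* if $f_a\ne x_j$ for every action other than the current one, at every such node.

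We will choose three parameters in succession, each sufficiently small. Each requirement will say that a rational function of the parameter, obtained from the data and the linear equations of one policy, is positive near zero. By Cramer's rule, this function is a ratio of integer polynomials with coefficients bounded by $2^M$. Here $M$ is independent of the policy and is polynomial in the bit-size of the circuit and of the parameters chosen earlier. A nonzero polynomial of this kind has no root in $(0,2^{-M-1}]$. All three parameters can therefore be chosen with polynomial bit-size.

**Lemma 7.** *Suppose that a circuit makes $N$ consecutive strict steps, each changing the policy. Arrange its nodes and an additional root in a tree so that $Y$ is the only child of the root, the inputs are leaves, and each node reads only its descendants. For each state $j$, let $W(j)\subseteq T'(j)$ contain the children of $j$ and the nodes that $j$ reads.*

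*Then there is a skip-free MDP on this tree, with data of polynomial bit-size, on which Howard's algorithm makes the same $N$ changes. Its actions are those of the circuit, together with one action at the root and at each input. The possible successors of $j$ under every action are exactly $j$, its parent if it has one, and the states in $W(j)$.*

**Proof.** Let $|j|$ be the depth of $j$, and let $\omega,\zeta\in(0,1/2]$. For the action $a$ in position $\nu\ge1$ of the list of a non-input node $j$, set
$$\lambda(j,a)=\omega^\nu,\qquad c(j,a)=-\omega^\nu\zeta^{-|j|}\alpha_a,\qquad p(u|j,a)=\omega^\nu\zeta^{|u|-|j|}(w_a(u)+\zeta),\quad u\in W(j),$$
where $w_a(u)=0$ if $j$ does not read $u$. At an input $j$, set $\lambda=\zeta^{|j|}$ and $c=0$. At the root, set $c=0$ and move to each $u\in W(\text{root})$ with probability $\zeta^{|u|}(\mathbf 1\{u=Y\}+\zeta)$. In every case, leave the remaining probability at the current state. This probability is positive for small $\zeta$, and every policy is irreducible.

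Put $x_j=\zeta^{|j|}d^\phi(j)$. At a non-input node, (3) becomes
$$\zeta^{|j|}\Delta^\phi(j,a)=\omega^\nu\Big(\alpha_a+\sum_{u\in T'(j)}\big(w_a(u)+O(\zeta)\big)x_u-x_j\Big)+\zeta^{|j|}g.$$
The equation $\Delta^\phi(j,\phi(j))=0$ reads $x_j=g$ at an input, and $g+x_Y+\sum_uO(\zeta)x_u=0$ at the root. Thus, for fixed $\omega$ and $\phi$, these equations tend to the nonsingular equations of the circuit as $\zeta\to0$. It follows that $\zeta^{|j|}\Delta^\phi(j,a)$ tends to the circuit's value of $\omega^\nu(f_a-x_j)$.

Choose $\omega$ so small that, in each of the $N$ steps, this limit is uniquely maximized by the first action with $f_a>x_j$ whenever there is one. If there is none, strictness makes the current action the unique maximizer. For sufficiently small $\zeta$, the same actions uniquely maximize $\Delta^\phi(j,a)$. $\square$

We now construct a circuit in which $g$ is close to $-t$ at time $t$. A *clock* computes the parity of $t$ from $g$ by repeated folding, as in [16]. A *counter* uses this parity to postpone large improvements, so that $g$ falls by only about one per step. Postponing a good switch by offering minor ones is an idea of Friedmann [8] and Fearnley [6]. Here the minor switches must be driven by the average cost alone, since $g$ is the only feedback in a circuit.

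Fix an odd $K\ge3$, an integer $L\ge1$, and a small $\varepsilon>0$. We denote a node and its value by the same symbol.

*The clock.* Let $Q_L=g$ be the input, and let $P_L$ have the single action $1/2$. For $0\le l<L$ and $h=K^l$, define the convex functions
$$F_l(z)=z+2\sum_{\substack{0<r<K\\r\text{ even}}}\max\{z-rh,0\},\qquad G_l(z)=2\sum_{\substack{0<r<K\\r\text{ odd}}}\max\{z-rh,0\}.$$
The actions of $P_l$ are the expressions $f(P_{l+1}-Q_{l+1})+KQ_{l+1}$, where $f$ ranges over the affine pieces of $F_l$ in any order. The actions of $Q_l$ are defined in the same way from $G_l$. All slopes lie in $[0,K]$, so the coefficients of $P_{l+1}$ and $Q_{l+1}$ are nonnegative.

*The counter.* Let $X_L^0$ and $X_L^1$ have the single actions $0$ and $-K^L$, respectively. For $0\le l<L$, $e\in\{0,1\}$, and $h=K^l$, define the *rungs* of the node $X_l^e$ by
$$V_r=\begin{cases}X_{l+1}^e+2rh,&0\le r<K/2,\\X_{l+1}^{1-e}+(2r-K)h,&K/2<r\le K-1.\end{cases}$$
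Let $(Z,Z')=(P_0,Q_0+\frac12)$ if $l+e$ is even, and $(Z,Z')=(Q_0+\frac12,P_0)$ otherwise. The node $X_l^e$ has the following $2K$ actions, listed in lexicographic order:
$$(r,0):\ V_r+\varepsilon(V_r+Q_L+2hZ'),\qquad(r,1):\ V_r+\varepsilon(l+3+2hZ).\tag{8}$$
The output $Y$ has the two actions $X_0^0$ and $X_0^1$.

**Lemma 8.** *For sufficiently small $\varepsilon>0$, this circuit makes at least $K^L-L-3$ consecutive strict steps from a suitable policy, each changing the policy.*

**Proof.** Let $\Lambda_l(z)$ be the distance from $z$ to $2K^l\mathbb Z$. Then $\Lambda_l=F_l-G_l$ on $[0,K^{l+1}]$, and $\Lambda_l\circ\Lambda_{l+1}=\Lambda_l$. For $1\le t\le K^L-L-2$, define a policy $\psi_t$ as follows.

- The nodes $P_l$ and $Q_l$ use the pieces of $F_l$ and $G_l$ that are active on the unit interval $\Lambda_{l+1}([t-1,t])$.
- For $X_l^e$, with $h=K^l$, write uniquely
$$t+l+1=v+2rh+\theta,\qquad v\in(2\mathbb Z+e)Kh,\quad0\le r<K,\quad0\le\theta<2h.\tag{9}$$
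This node uses the action $(r,\theta\bmod2)$.
- The output uses $X_0^{t\bmod2}$.

We compute the values of $\psi_t$ at $\varepsilon=0$, and then show that a step takes $\psi_t$ to $\psi_{t+1}$ whenever both are defined.

*Values of the counter.* We claim that $X_l^e$ is the largest element of $(2\mathbb Z+e)K^l$ not exceeding $t+l+1$. This holds for $l=L$ because $t+L+1<K^L$. If it holds at level $l+1$, then in the notation of (9),
$$X_{l+1}^e=\begin{cases}v+2Kh,&(r,\theta)=(K-1,2h-1),\\v,&\text{otherwise},\end{cases}\qquad X_{l+1}^{1-e}=\begin{cases}v+Kh,&2rh+\theta+1\ge Kh,\\v-Kh,&\text{otherwise}.\end{cases}\tag{10}$$
Hence $X_l^e=V_r=v+2rh$. Since $K$ is odd, this proves the claim. In particular, $Y=t$ and $g=-t$.

*Values of the clock.* We have $P_L-Q_L=t+\frac12$. By downward induction, $P_l-Q_l$ is the value at $t+\frac12$ of the affine function that agrees with $\Lambda_l$ on $[t-1,t]$. Thus $P_0-Q_0-\frac12=(-1)^{t+1}$. By (9), $Z-Z'=(-1)^\theta$ at each node $X_l^e$ with $l<L$.

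The values depend continuously on $\varepsilon$, so the strict comparisons below persist for small $\varepsilon>0$.

*Step of the clock.* The argument $P_{l+1}-Q_{l+1}$ lies at distance $1/2$ beyond the endpoint $\Lambda_{l+1}(t)$ of the interval $\Lambda_{l+1}([t-1,t])$. Consider $P_l$; the argument for $Q_l$ is the same.

If this endpoint is not a breakpoint of $F_l$, then the current piece is strictly the largest, and it is also the piece prescribed by $\psi_{t+1}$. If it is a breakpoint, then it lies strictly between $0$ and $K^{l+1}$, so $\Lambda_{l+1}$ does not turn at $t$. The adjacent piece, which is the one prescribed by $\psi_{t+1}$, exceeds the current piece by $1$. Every other piece is strictly below the current one, because consecutive breakpoints are $2h\ge2$ apart and each changes the slope by $2$.

*Step of the counter.* By (10), $V_{r'}\equiv v+2r'h\pmod{2Kh}$ for every $r'$, so distinct rungs have distinct values. By (8), the value of $(r,1)$ minus that of $(r,0)$, divided by $\varepsilon$, tends as $\varepsilon\to0$ to
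$$l+3+t-(v+2rh)+2h(-1)^\theta=\theta+2+2h(-1)^\theta.$$
This number is positive for even $\theta$, negative for odd $\theta<2h-1$, and positive for $\theta=2h-1$. There are three cases.

1. If $\theta<2h-1$, then (10) shows that all earlier rungs are worse than the current one. The other action on the current rung is better, and the node switches to it.
2. If $\theta=2h-1$ and $r<K-1$, then all earlier rungs and the action $(r,0)$ are worse. By (10), $V_{r+1}=V_r+2h$, so the node switches to $(r+1,0)$.
3. If $\theta=2h-1$ and $r=K-1$, then (10) gives $V_0=V_r+2h$, so the node switches to $(0,0)$.

In each case the new action is the one prescribed by $\psi_{t+1}$. Finally, the other action of $Y$ has the value $t+1$, so $Y$ switches as well. All these comparisons are strict. $\square$

**Proof of Theorem 2.** Take $K=3$. Arrange the $4L+5$ nodes on a path that starts with the input, ends with $Y$, and places each node after those that it reads. Add the root. Lemmas 7 and 8, with $W(j)=T'(j)$, give the required MDP. $\square$

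**Proof of Theorem 3(ii).** Unfold the circuit from $Y$ into a tree, giving each node private copies of the nodes that it reads. Copies started with the same actions have the same values and make the same steps, so Lemma 8 still holds.

The output and the copies of counter nodes number $2^{L+2}-1$. Of these, $2^{L+1}-2$ each have two clock trees and an input attached, comprising $2^{L+2}-1$ further nodes. Including the root, there are therefore at most $8\cdot4^L$ states. Apply Lemma 7 with $W(j)$ equal to the set of children of $j$. The resulting MDP is a walk on a tree. $\square$

## 7. Discounted-cost criterion

Let $\tilde p$ be the transition probabilities of a discounted MDP with discount factor $\beta\in(0,1)$, and put
$$p(j|i,a)=\beta\tilde p(j|i,a)+(1-\beta)\mathbf 1\{j=1\}.\tag{11}$$
Feinberg & Huang [7, Section 5] showed that Howard's algorithm generates the same sequences of policies for the discounted MDP and for the average-cost MDP with the same costs and transition probabilities $p$.

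**Corollary 9.** *Consider a discounted MDP that is skip-free on a path. If the transition distributions of the advancing actions at each state are stochastically ordered, then Howard's algorithm terminates after at most $(k+1)n^2$ iterations for every $\beta\in(0,1)$. Without the ordering, and with $\beta$ part of the input, it can make $2^{\Omega(m)}$ iterations on instances of bit-size polynomial in $m$.*

**Proof.** The transformation (11) preserves skip-freeness on a path, the set of advancing actions, and the stochastic order. It also produces a unichain MDP, so Theorem 1 applies. For the second statement, take the MDP of Theorem 2, set $1-\beta=\min_{i,a}p(1|i,a)$, and solve (11) for $\tilde p$. $\square$
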